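\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tO}{\widetilde{O}}

\title{\bf The N-particle proximal algorithm and\\ the query complexity of mean-field optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

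\begin{document}
\maketitle

\begin{abstract}
We study the cost of sampling, to total variation error $\epsilon$, from the minimizer of an entropy regularized convex functional of a probability measure on $\R^d$. The N-particle underdamped Langevin algorithm of Fu and Wilson does this with $\tO(\kappa^4d^{3/2}/\epsilon^3)$ gradient queries, where $\kappa$ is the condition number. We introduce a proximal particle method that needs $O(\kappa d/\epsilon^2)$ particles and $\tO(\kappa)$ iterations, and a lazy multilevel version that needs $(\kappa^2d/\epsilon)^{1+o(1)}$ gradient queries in expectation. We also prove that every algorithm needs $\widetilde\Omega(d/\epsilon)$ queries in expectation and $\widetilde\Omega(d/\epsilon^2)$ on its longest run, once $d\gtrsim\log(1/\epsilon)$. At fixed condition number, this determines the exponents of $d$ and $\epsilon$ for both measures of cost.
\end{abstract}

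\section{Introduction}

Training a wide two-layer network, fitting a density by maximum mean discrepancy (MMD) and minimizing a kernel Stein discrepancy (KSD) all lead to entropy regularized mean-field optimization (EMO) \cite{HRSS,NWS,SWN}. The solution $\rho_*$ of an EMO problem is a Gibbs measure whose potential depends on $\rho_*$ itself. It cannot be passed directly to a sampler, so one usually evolves $N$ interacting particles for $K$ steps, at a cost of $NK$ gradient evaluations.

Let $\kappa$ be the ratio of the smoothness constant to the log-Sobolev constant. Fu and Wilson \cite[Theorem 3.4]{FW} proved that their N-particle underdamped Langevin algorithm (N-ULA) reaches error $\epsilon$ in total variation (TV) with $N=\Theta(\kappa^2d/\epsilon^2)$ and $K=\widetilde\Theta(\kappa^2d^{1/2}/\epsilon)$. Kook et al.\ \cite{Kook} reduced $N$ to $O(\kappa d/\epsilon^2)$ and observed that any sampler can be run on the $N$-particle Gibbs measure. Along this route $K$ depends on the isoperimetry of a measure on $\R^{Nd}$, and the total cost is at least of order $\epsilon^{-2}$ however fast the sampler is.

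\subsubsection*{A summary of our work}
We ask how many queries the problem requires under convexity, smoothness and a log-Sobolev inequality, which are the first three of the seven assumptions in \cite{FW}. We obtain the following answers.
\begin{enumerate}
\item The \emph{N-particle proximal algorithm} (N-PA) reaches energy gap $\epsilon^2$, and hence TV error $\epsilon$, with $N=O(\kappa d/\epsilon^2)$ and $K=\tO(\kappa)$ (Theorem~\ref{thm:npa}). The dimension and the accuracy enter $K$ only through one logarithm.
\item A lazy version of N-PA returns a sample with TV error $\epsilon$ after $\tO(\kappa^2d/\epsilon)$ queries in expectation (Theorem~\ref{thm:lazy}). For small $\epsilon$ this is less than the cost of a single step of the particle systems above. For twice differentiable potentials, both algorithms can be run on gradients alone with subpolynomial overhead (Corollary~\ref{cor:grad}).
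\item The rates $d/\epsilon^2$ for a fixed budget and $d/\epsilon$ in expectation are optimal up to logarithms, already for $\kappa=3$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Organization} Section~\ref{sec:pre} fixes the setting and reviews earlier work. Section~\ref{sec:main} gives the algorithms and theorems, Section~\ref{sec:app} the applications, and Section~\ref{sec:disc} the remaining questions. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Let $\mathcal P_2$ be the set of probability measures on $\R^d$ with finite second moment, and let $\gamma_h=\mathcal N(0,hI)$. We write $\langle f,\nu\rangle=\int f\,d\nu$, $\Ent(\rho)=\int\rho\log\rho$, and $\Var(\rho)$ for the trace of the covariance. The symbols $W_p$, $\KL$ and $\FI$ denote the Wasserstein distance, the relative entropy and the relative Fisher information. For $\bx=(x^1,\dots,x^N)$ we put $\rho_{\bx}=\frac1N\sum_i\delta_{x^i}$. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are universal. The notation $\tO$ hides powers of the logarithm $\Lambda$ defined in \eqref{eq:par}.

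\subsection{Background}
The EMO problem is to minimize $\mathcal E(\rho)=F(\rho)+\Ent(\rho)$ over $\mathcal P_2$. We denote the first variation of $F$ by $V_\rho=\frac{\delta F}{\delta\rho}(\rho,\cdot)$, normalized by $V_\rho(0)=0$. Thus
\[
F(\rho)-F(\nu)=\int_0^1\langle V_{\nu+t(\rho-\nu)},\rho-\nu\rangle\,dt,
\]
and $\nabla V_\rho$ is the intrinsic derivative $D_\rho F(\rho,\cdot)$ of \cite{FW}. Define
\[
\pi_\rho\propto e^{-V_\rho},\qquad
B(\rho,\nu)=F(\rho)-F(\nu)-\langle V_\nu,\rho-\nu\rangle,\qquad
\Delta(\rho,\nu)=\sup_x|\nabla V_\rho(x)-\nabla V_\nu(x)|.
\]
As in \cite{FW}, we take as given a minimizer $\rho_*\in\mathcal P_2$ satisfying $\rho_*=\pi_{\rho_*}$; see \cite{HRSS}. Any solution of this equation obeys $\mathcal E(\rho)-\mathcal E(\rho_*)=\KL(\rho\|\rho_*)+B(\rho,\rho_*)$, so for convex $F$ it is the unique minimizer. The phase-space target of \cite{FW} is $\rho_*\otimes\gamma_1$, and our TV guarantees transfer to it by appending an independent Gaussian velocity.

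For a law $P$ on $(\R^d)^N$, the \emph{N-particle energy gap} is
\begin{equation}\label{eq:G}
\G(P):=N\,\E_PF(\rho_{\bx})+\Ent(P)-N\mathcal E(\rho_*)
=\KL(P\|\rho_*^{\otimes N})+N\,\E_PB(\rho_{\bx},\rho_*).
\end{equation}
The second expression follows from $\log\rho_*=-V_{\rho_*}+\mathrm{const}$.

\subsection{Definitions and assumptions}
\begin{definition}[LSI]
A probability measure $\pi$ satisfies $\mathrm{LSI}(a)$ if $\KL(\nu\|\pi)\le\FI(\nu\|\pi)/(2a)$ for all $\nu$.
\end{definition}

\begin{assumption}[Convexity]\label{a:cvx}
$F$ is convex along mixtures. Equivalently, $B\ge0$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:sm}
For all $\rho,\nu\in\mathcal P_2$ and $x,x'\in\R^d$,
\[
|\nabla V_\rho(x)-\nabla V_\nu(x')|\le L\big(W_1(\rho,\nu)+|x-x'|\big).
\]
\end{assumption}
\begin{assumption}[LSI]\label{a:lsi}
There is $\alpha\in(0,L]$ such that $\pi_\rho$ satisfies $\mathrm{LSI}(\alpha)$ for all $\rho\in\mathcal P_2$.
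\end{assumption}

These follow from Assumptions 2.1--2.3 of \cite{FW}. We do not use their Assumptions 2.4--2.7 on gradient growth, moments and initialization. Throughout, $\epsilon\in(0,1/2]$ and
\begin{equation}\label{eq:par}
\kappa=\frac L\alpha,\qquad \eta=\frac1{9L},\qquad
H=1+\frac{|\nabla V_{\delta_0}(0)|^2}{Ld},\qquad \Lambda=\log\frac{\kappa dH}{\epsilon}.
\end{equation}

\begin{definition}[Queries]
A \emph{gradient query} at $(\rho,x)$ returns $\nabla V_\rho(x)$. A \emph{proximal query} at $(\rho,y)$ returns a fresh sample from
\[
R_{\rho,y}(dx)\propto\exp\Big(-V_\rho(x)-\frac{|x-y|^2}{2\eta}\Big)dx .
\]
\end{definition}
One step of N-ULA consists of $N$ gradient queries. A proximal query is the restricted Gaussian oracle of \cite{LST}. Its potential is $8L$-strongly convex and $10L$-smooth, so it is a well-conditioned sampling problem in dimension $d$. Our algorithms only query empirical measures $\rho$.

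\subsection{Related work}
Suzuki, Wu and Nitanda \cite{SWN} analyzed the discretized overdamped particle system. Fu and Wilson \cite{FW} treated the underdamped one, building on \cite{CLRW}, and Monmarch\'e and Schuh \cite{MS} studied a second-order splitting under further regularity. The guarantees of \cite{Kook} depend on a condition number $\bar\kappa\ge\kappa$ that includes the log-Sobolev constant of the $N$-particle Gibbs measure. Wang's general bound \cite{Wang} gives $\bar\kappa\lesssim\kappa^3d$ for large $N$, and \cite{CNZ} gives other bounds under additional structure. Sharper control of the particle bias has been obtained for pairwise or more structured interactions \cite{RW,AL,Bias}. Conditional gradient methods \cite{EFP,Lav} instead sample a full Gibbs measure at every iteration. For linear $F$, recent samplers have dimension dependence $d^{1/5}$ \cite{CCLZ} or $d^{o(1)}$ \cite{OAI,Guo}, and lower bounds appear in \cite{ZS}.

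Our arguments draw on several known ideas. The proximal sampler is due to \cite{LST}, and its analysis under LSI to \cite{CCSW}. Applying the LSI to one particle conditionally on others comes from Chen, Ren and Wang \cite{CRW}. The Bregman form \eqref{eq:G} and the replacement argument of Lemma~\ref{lem:iid} come from \cite{Nit,CNZ}, and the dual role of $\pi_\rho$ from \cite{NWS}. Our choice between two candidates is a variant of Barker's rule \cite{Barker}. Refining an estimate only until a comparison is decided is the principle behind the series method \cite{Dev}, Bernoulli factories \cite{NP}, sequential Metropolis tests \cite{KCW} and adaptive multilevel simulation \cite{GH}. The lower bound combines Bakhvalov's hidden bumps \cite{Bak} with moment-matching priors \cite{LNS,CL}.

\section{N-particle proximal algorithm}\label{sec:main}

In each iteration of Algorithm~\ref{alg:npa}, the potential is frozen at the current empirical measure and every particle takes one proximal step. The stepsize does not depend on $d$, $N$ or $\epsilon$.

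\begin{algorithm}[ht]
\caption{N-particle proximal algorithm (N-PA)}\label{alg:npa}
\begin{algorithmic}[1]
\STATE Draw $x_0^1,\dots,x_0^N$ independently from $\gamma_{1/L}$.
\FOR{$k=0,\dots,K-1$}
\STATE Independently for each $i$, draw $y_k^i\sim\mathcal N(x_k^i,\eta I)$ and then $x_{k+1}^i\sim R_{\rho_{\bx_k},\,y_k^i}$.
\ENDFOR
\RETURN $\bx_K$
\end{algorithmic}
\end{algorithm}

Put $K_N=\lceil80\kappa\log(10NH)\rceil$. Let $\mathrm{Field}(N)$ be the empirical measure $\rho_{\bx_K}$ from a fresh run of N-PA, with $K$ drawn uniformly from $\{K_N,\dots,2K_N-1\}$. Algorithm~\ref{alg:lazy} uses a small system to propose two candidates. It runs larger systems only while the choice between them is in doubt.

\begin{algorithm}[ht]
\caption{Lazy N-PA}\label{alg:lazy}
\begin{algorithmic}[1]
\STATE Set $J=\lceil\log_2(1/\epsilon)\rceil$, $t_\ell=2^{-\ell}$ and $N_\ell=\lceil132\kappa dJ/(\epsilon t_\ell)\rceil$ for $0\le\ell\le J$.
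\STATE Set $\rho^0=\mathrm{Field}(N_0)$.
\STATE Run two independent chains from $\gamma_{1/L}$, each making $\lceil C_0\kappa\Lambda\rceil$ steps $y\sim\mathcal N(x,\eta I)$, $x\sim R_{\rho^0,y}$. Call their endpoints $X$ and $X'$.
\STATE Draw $U$ uniformly from $[-1,1]$.
\FOR{$\ell=1,\dots,J$}
\STATE Set $\rho^\ell=\mathrm{Field}(N_\ell)$.
\STATE Set $S_\ell=\frac1{N_\ell}\sum_{j=1}^{N_\ell}(X-X')\cdot\nabla(V_{\rho^0}-V_{\rho^\ell})\big(X'+\frac j{N_\ell}(X-X')\big)$.
\STATE If $|S_\ell-U|>t_\ell$ or $\ell=J$, stop. Return $X$ if $U\le S_\ell$, and $X'$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
Our first result is the counterpart of \cite[Theorem 3.4]{FW}.

\begin{theorem}[N-particle proximal algorithm]\label{thm:npa}
Let Assumptions~\ref{a:cvx}--\ref{a:lsi} hold, let $N\ge24\kappa$, and let $P_k=\Law(\bx_k)$.
\begin{enumerate}
\item[(i)] For every $k\ge0$,
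\[
\frac1N\G(P_k)\le10\kappa dH\exp\Big(-\frac k{80\kappa}\Big)+\frac{58\kappa d}N .
\]
In particular, $N=\lceil59\kappa d/\epsilon^2\rceil$ and $K=K_N=O(\kappa\Lambda)$ give $\G(P_K)/N\le\epsilon^2$ and $\|\Law(x_K^i)-\rho_*\|_{\TV}\le\epsilon$ for every $i$.
\item[(ii)] The random measure $\rho=\mathrm{Field}(N)$ satisfies $\E\,\KL(\rho_*\|\pi_\rho)\le132\kappa d/N$.
\end{enumerate}
\end{theorem}

Part (ii) says that the particles also determine the potential accurately, which is what the lazy algorithm needs.

\begin{theorem}[Lazy algorithm]\label{thm:lazy}
Let Assumptions~\ref{a:cvx}--\ref{a:lsi} hold, and let $C_0$ be a sufficiently large universal constant. The output law of Algorithm~\ref{alg:lazy} is within $C\epsilon$ of $\rho_*$ in TV. The algorithm makes $O(\kappa^2d\Lambda^3/\epsilon)$ proximal and gradient queries in expectation, and $O(\kappa^2d\Lambda^2/\epsilon^2)$ on every run.
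\end{theorem}

Known samplers remove the need for proximal queries.

\begin{corollary}[Gradient queries only]\label{cor:grad}
Suppose also that every $V_\rho$ is $C^2$. At the price of an additional $\epsilon$ in the TV guarantees of Theorems~\ref{thm:npa} and~\ref{thm:lazy}, each proximal query can be replaced by either
\begin{enumerate}
\item[(a)] $\tO(d^{1/5})$ gradient queries in expectation, or
\item[(b)] at most $C_\beta\,\tO((\kappa d/\epsilon)^\beta)$ gradient queries, for any fixed $\beta>0$.
\end{enumerate}
Thus TV error $\epsilon$ costs $C_\beta\,\tO((\kappa^2d/\epsilon)^{1+\beta})$ gradient queries in expectation.
\end{corollary}

The lower bound allows stronger queries than we use. The measure $\rho\in\mathcal P_2$ is arbitrary, a gradient query also returns $V_\rho(x)$, and a proximal query may use any stepsize in $(0,\infty]$. The last case includes exact samples from $\pi_\rho$.

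\begin{theorem}[Lower bound]\label{thm:lower}
There are universal $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $d\ge11\log(d/\epsilon)$. Suppose that a randomized adaptive algorithm has TV error at most $\epsilon$ for every $F$ that has smooth potentials $V_\rho$ and satisfies Assumptions~\ref{a:cvx}--\ref{a:lsi} with $L=3/2$, $\alpha=1/2$ and $H=1$. Then, in the worst case over these $F$, its maximal and its expected number of queries are at least
\[
\frac{c\,d}{\epsilon^2\log^{11}(d/\epsilon)}\qquad\text{and}\qquad\frac{c\,d}{\epsilon\log^{11}(d/\epsilon)},
\]
respectively.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Method}&\textbf{Particles}&\textbf{Queries per particle}&\textbf{Total queries}\\
\midrule
N-ULA \cite{FW}&$\kappa^2d/\epsilon^2$&$\kappa^2d^{1/2}/\epsilon$&$\kappa^4d^{3/2}/\epsilon^3$\\
Kook et al.\ \cite{Kook}&$\kappa d/\epsilon^2$&$\bar\kappa^{3/2}d^{1/2}/\epsilon$&$\kappa\bar\kappa^{3/2}d^{3/2}/\epsilon^3$\\
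N-PA \textbf{(this work)}&$\kappa d/\epsilon^2$&$\kappa\,\mathsf S$&$\kappa^2d\,\mathsf S/\epsilon^2$\\
Lazy N-PA \textbf{(this work)}&random&&$\kappa^2d\,\mathsf S/\epsilon$ (expected)\\
\midrule
Lower bound, fixed budget&&&$d/\epsilon^2$\\
Lower bound, expected cost&&&$d/\epsilon$\\
\bottomrule
\end{tabular}
\caption{Cost of TV error $\epsilon$, up to logarithms. With proximal queries $\mathsf S=1$. With gradient queries only, $\mathsf S=(\kappa d/\epsilon)^{o(1)}$, or $\mathsf S=d^{1/5}$ in expectation.}\label{tab}
\end{table}

\subsection{Proof sketches}
For Theorem~\ref{thm:npa}, we condition on the noisy positions $\by$. The conditional problem is a weakly interacting mean-field system with a self-consistent measure $m_{\by}$ and an energy gap $\Gamma$ of its own. One frozen-potential update halves $\Gamma$ up to an additive $O(d)$, and this error does not grow with $N$ (Lemma~\ref{lem:descent}). Since $m_{\by}$ depends on each $y^i$ only at order $1/N$, we can apply the one-particle LSI to the particles in turn. This gives $\G\lesssim\kappa(\Gamma+d)$ (Lemma~\ref{lem:coer}), and the two estimates yield (i). A nonnegative term left over in the second estimate yields (ii).

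For Theorem~\ref{thm:lazy}, the coarse Gibbs measure $\pi_{\rho^0}$ has error of order $\sqrt\epsilon$. A suitably biased choice between two of its samples cancels this error to first order. The choice is a single comparison with $U$. Level $\ell$ costs $\tO(2^\ell\kappa^2d/\epsilon)$ but is reached with probability at most $2^{1-\ell}$.

For Theorem~\ref{thm:lower}, we hide about $d/\log(d/\epsilon)$ biased coins in the potential. A query reveals only a few tosses of each coin, whereas $\rho_*$ depends on the positive part of each bias. After $n$ queries, the kink at zero leaves an error of about $n^{-1/2}$ per coin, and hence about $\sqrt{d/n}$ in TV.

\subsection{Discussion of complexity results}
Table~\ref{tab} shows that N-PA improves both $N$ and $K$ in \cite[Theorem 3.4]{FW}. With proximal queries it does so in the energy gap and without moment assumptions. Fu and Wilson raised both of these goals for their own algorithm.

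The second row can be improved by inserting newer samplers. However, even a sampler needing only $\bar\kappa$ evaluations of the $N$-particle gradient would give a total of $\kappa\bar\kappa d/\epsilon^2$. N-PA replaces $\bar\kappa$ by $\kappa$ in this bound, and the lazy algorithm removes a further factor $1/\epsilon$.

A method with average marginal TV error $\epsilon$, the criterion of \cite{FW}, becomes a sampler by returning a random particle. Theorem~\ref{thm:lower} therefore forces $NK=\widetilde\Omega(d/\epsilon^2)$ on this class of problems, which N-PA attains at fixed $\kappa$.

\section{Applications of Algorithms~\ref{alg:npa} and~\ref{alg:lazy}}\label{sec:app}
The three examples of \cite[Section 4]{FW} have the form $F(\rho)=F_0(\rho)+\frac{\lambda'}2\int|x|^2d\rho$. Here $F_0$ is the empirical risk of a two-layer network with smooth bounded neurons, an MMD with Gaussian kernel, or a KSD with a light-tailed kernel. Assumptions~\ref{a:cvx}--\ref{a:lsi} are verified for these examples in \cite{CRW,SWN,FW}, so Theorems~\ref{thm:npa} and~\ref{thm:lazy} apply.

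To check their remaining assumptions, Fu and Wilson bound the regularization from above, for instance by $\lambda'\le(2\pi)^3e^{-8L}$ for networks. Our theorems need no such restriction. Algorithm~\ref{alg:npa} suits training, where the whole particle cloud is the output. Algorithm~\ref{alg:lazy} suits tasks that require a single accurate draw.

\section{Discussion}\label{sec:disc}
Up to logarithms with proximal queries, and up to subpolynomial factors with gradient queries, sampling an EMO solution at fixed $\kappa\ge3$ costs $d/\epsilon^2$ with a fixed budget and $d/\epsilon$ on average. Three limitations remain. We do not know whether the factor $\kappa^2$ is necessary. The lower bound requires $d\gtrsim\log(1/\epsilon)$ and says nothing about fixed dimension. Finally, we count queries, as \cite{FW,Kook} do. The arithmetic cost of a query may grow with the support of $\rho$, and the sampler behind Corollary~\ref{cor:grad}(b) has no running time guarantee.

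\begin{thebibliography}{99}\small
\bibitem{AL} M. Arnese and D. Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988.
\bibitem{Bak} N. S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{Vestnik MGU}, 1959.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Barker} A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Aust. J. Phys.}, 1965.
\bibitem{CL} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 2011.
\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.
\bibitem{CLRW} F. Chen, Y. Lin, Z. Ren and S. Wang. Uniform-in-time propagation of chaos for kinetic mean field Langevin dynamics. \emph{Electron. J. Probab.}, 2024.
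\bibitem{EFP} F. Chen, Z. Ren and S. Wang. Entropic fictitious play for mean field optimization problem. arXiv:2202.05841.
\bibitem{CRW} F. Chen, Z. Ren and S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
\bibitem{CCSW} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386.
\bibitem{CNZ} S. Chewi, A. Nitanda and M. S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.
\bibitem{Dev} L. Devroye. \emph{Non-Uniform Random Variate Generation}. Springer, 1986.
\bibitem{Bias} Finite-particle bias correction for entropy-regularised mean-field optimisation. arXiv:2612.13331.
\bibitem{FW} Q. Fu and A. Wilson. Mean-field underdamped Langevin dynamics and its spacetime discretization. arXiv:2312.16360.
\bibitem{GH} M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.}, 2019.
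\bibitem{Guo} W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
\bibitem{HRSS} K. Hu, Z. Ren, D. \v Si\v ska and \L. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2021.
\bibitem{Kook} Y. Kook, M. S. Zhang, S. Chewi, M. A. Erdogdu and M. B. Li. Sampling from the mean-field stationary distribution. arXiv:2402.07355.
\bibitem{KCW} A. Korattikara, Y. Chen and M. Welling. Austerity in MCMC land: cutting the Metropolis--Hastings budget. \emph{ICML}, 2014.
\bibitem{Lav} P. Lavigne. Regularized mean-field optimization problems: a conditional gradient approach in the flat geometry. arXiv:2612.24108.
\bibitem{LST} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 1999.
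\bibitem{MS} P. Monmarch\'e and K. Schuh. Non-asymptotic entropic bounds for non-linear kinetic Langevin sampler with second-order splitting scheme. arXiv:2412.03560.
\bibitem{NP} \c S. Nacu and Y. Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 2005.
\bibitem{Nit} A. Nitanda. Improved particle approximation error for mean field neural networks. arXiv:2405.15767.
\bibitem{NWS} A. Nitanda, D. Wu and T. Suzuki. Convex analysis of the mean field Langevin dynamics. arXiv:2201.10469.
\bibitem{OAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, \texttt{github.com/openai/math}, September 2026.
\bibitem{RW} Z. Ren and S. Wang. Size of chaos for Gibbs measures of mean field interacting diffusions. arXiv:2411.14236.
\bibitem{SWN} T. Suzuki, D. Wu and A. Nitanda. Convergence of mean-field Langevin dynamics: time-space discretization, stochastic gradient, and variance reduction. \emph{NeurIPS}, 2023.
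\bibitem{Wang} S. Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. Preprint, 2024.
\bibitem{ZS} H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
\end{thebibliography}

\appendix

\section{Helpful lemmas}

\begin{lemma}[Consequences of LSI]\label{lem:lsi}
An $a$-strongly log-concave law satisfies $\mathrm{LSI}(a)$. If a law $\pi$ on $\R^n$ satisfies $\mathrm{LSI}(a)$, then the following hold for every $\nu$.
\begin{enumerate}
\item[(a)] $W_2^2(\nu,\pi)\le2\KL(\nu\|\pi)/a$ and $\Var(\pi)\le n/a$.
\item[(b)] If $\pi'\propto e^{-g}\pi$ and $g$ is $D$-Lipschitz, then
\[
\KL(\pi'\|\pi)\le\frac{D^2}{2a},\qquad W_2(\pi',\pi)\le\frac Da,\qquad \KL(\nu\|\pi')\le2\KL(\nu\|\pi)+\frac{D^2}a .
\]
\item[(c)] $\KL(\nu*\gamma_h\|\pi*\gamma_h)\le\KL(\nu\|\pi)/(1+ah)$ for $h>0$.
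\end{enumerate}
\end{lemma}
\begin{proof}
The first sentence and (a) are the Bakry--\'Emery, Talagrand and Poincar\'e inequalities \cite{BGL}. Part (c) is the forward step in the proof of \cite[Theorem 3]{CCSW}. The first two bounds in (b) follow from the LSI and (a). For the third, normalize $\langle g,\pi\rangle=0$. Herbst's argument gives $\log\langle e^{\pm g},\pi\rangle\le D^2/(2a)$, and the Donsker--Varadhan inequality then gives $\langle g,\nu\rangle\le\KL(\nu\|\pi)+D^2/(2a)$. Insert both bounds in $\KL(\nu\|\pi')=\KL(\nu\|\pi)+\langle g,\nu\rangle+\log\langle e^{-g},\pi\rangle$.
\end{proof}

Let $X\sim\nu$ with $\KL(\nu\|\pi_\rho)<\infty$, and let $Y\sim\mathcal N(X,\eta I)$. The chain rule reads
\[
\KL(\nu\|\pi_\rho)=\KL(\nu*\gamma_\eta\|\pi_\rho*\gamma_\eta)+\E\,\KL(\Law(X|Y)\|R_{\rho,Y}).
\]
Since $1+1/(\alpha\eta)\le10\kappa$, part (c) gives
\begin{equation}\label{eq:one}
\KL(\nu\|\pi_\rho)\le10\kappa\,\E\,\KL(\Law(X|Y)\|R_{\rho,Y}).
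\end{equation}

\begin{lemma}[Co-coercivity]\label{lem:coco}
For $\rho,\nu\in\mathcal P_2$,
\[
B(\rho,\nu)\le\frac L2W_1^2(\rho,\nu),\qquad \Delta(\rho,\nu)^2\le L\,\langle V_\rho-V_\nu,\rho-\nu\rangle .
\]
\end{lemma}
\begin{proof}
Put $\nu_t=\nu+t(\rho-\nu)$. The function $V_{\nu_t}-V_\nu$ is $tLW_1(\rho,\nu)$-Lipschitz, and $B(\rho,\nu)=\int_0^1\langle V_{\nu_t}-V_\nu,\rho-\nu\rangle dt$. This proves the first bound.

The second is a form of the Baillon--Haddad inequality. Fix $x,x'\in\R^d$ and $\theta\in(0,1)$. For $t\in[0,1]$ and $|s|\le\theta/2$, set
\[
\mu_{t,s}=(1-\theta)\nu_t+(\tfrac\theta2+s)\delta_x+(\tfrac\theta2-s)\delta_{x'},\qquad f(t,s)=F(\mu_{t,s}).
\]
The function $f$ is convex, with $f_t=(1-\theta)\langle V_{\mu_{t,s}},\rho-\nu\rangle$ and $f_s=V_{\mu_{t,s}}(x)-V_{\mu_{t,s}}(x')$. By Assumption~\ref{a:sm}, both derivatives are Lipschitz and $f_{ss}\le L|x-x'|^2$ almost everywhere. The Hessian is positive semidefinite almost everywhere, so $f_{ts}^2\le L|x-x'|^2f_{tt}$. Integrating in $t$ and using Cauchy--Schwarz,
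\[
|f_s(1,s)-f_s(0,s)|^2\le L|x-x'|^2\big(f_t(1,s)-f_t(0,s)\big)
\]
for almost every $s$, and by continuity for $s=0$. Letting $\theta\to0$ bounds the squared Lipschitz constant of $V_\rho-V_\nu$ as claimed.
\end{proof}

\begin{lemma}[Independent particles]\label{lem:iid}
Let $Z^i\sim q_i$ be independent with $\Var(q_i)\le v$, and let $m=\frac1N\sum_iq_i$. Then
\[
\E B(\rho_{\bZ},m)\le\frac{2Lv}N,\qquad \E\Delta(\rho_{\bZ},m)^2\le\frac{2L^2v}N .
\]
\end{lemma}
\begin{proof}
Let $\bZ^{(i)}$ be $\bZ$ with $Z^i$ replaced by an independent copy $\tilde Z^i$. Then $\E\langle V_{\rho_{\bZ^{(i)}}}-V_m,\delta_{Z^i}-q_i\rangle=0$, so
\begin{align*}
\E\langle V_{\rho_{\bZ}}-V_m,\rho_{\bZ}-m\rangle
&=\frac1N\sum_i\E\langle V_{\rho_{\bZ}}-V_{\rho_{\bZ^{(i)}}},\delta_{Z^i}-q_i\rangle\\
&\le\frac L{N^2}\sum_i\E\big[|Z^i-\tilde Z^i|\,W_1(\delta_{Z^i},q_i)\big]\le\frac{2Lv}N .
\end{align*}
The pairing on the left equals $B(\rho_{\bZ},m)+B(m,\rho_{\bZ})$. The two claims follow from $B\ge0$ and Lemma~\ref{lem:coco}.
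\end{proof}

\begin{lemma}[Conditional self-consistent measure]\label{lem:fix}
For each $\by\in(\R^d)^N$ there is a unique $m_{\by}\in\mathcal P_2$ with $m_{\by}=\frac1N\sum_iR_{m_{\by},y^i}$. Moreover, $W_1(m_{\by},m_{\tilde\by})\le\frac2N\sum_i|y^i-\tilde y^i|$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:lsi}(b) with $a=8L$ gives
\begin{equation}\label{eq:R}
W_2(R_{\rho,y},R_{\nu,\tilde y})\le\frac{\Delta(\rho,\nu)}{8L}+\frac98|y-\tilde y|\le\frac18W_1(\rho,\nu)+\frac98|y-\tilde y| .
\end{equation}
So $\rho\mapsto\frac1N\sum_iR_{\rho,y^i}$ is a contraction of the complete space $(\mathcal P_2,W_2)$. For the fixed points, \eqref{eq:R} gives $\frac78W_1(m_{\by},m_{\tilde\by})\le\frac9{8N}\sum_i|y^i-\tilde y^i|$.
\end{proof}

\section{Analysis of the particle algorithm}

Consider one iteration $\bX\to\bY\to\bX'$ of Algorithm~\ref{alg:npa}, where $\bX\sim P$ and $\G(P)<\infty$. Let $P'=\Law(\bX')$, and let $P_{\by}$ and $P'_{\by}$ be the laws of $\bX$ and $\bX'$ given $\bY=\by$. Define
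\[
Q_{\by}=\bigotimes_{i=1}^NR_{m_{\by},y^i},\qquad
\Gamma_{\by}(Q)=\KL(Q\|Q_{\by})+N\,\E_QB(\rho_{\bx},m_{\by}),\qquad
\Gamma(P)=\E\,\Gamma_{\bY}(P_{\bY}).
\]

\begin{lemma}[Descent]\label{lem:descent}
We have $\Gamma(P)<\infty$ and
\[
\G(P')\le\G(P)-\tfrac12\Gamma(P)+\tfrac12d,\qquad
N\,\E\Delta(\rho_{\bX},m_{\bY})^2\le\tfrac L2\big(\Gamma(P)+d\big).
\]
\end{lemma}
\begin{proof}
Let $\Pi\propto e^{-NF(\rho_{\bx})}\propto e^{-NB(\rho_{\bx},\rho_*)}\rho_*^{\otimes N}$. If the forward step is started from $\Pi$, the law of $\bX$ given $\bY=\by$ is $\Pi_{\by}\propto e^{-NB(\rho_{\bx},m_{\by})}Q_{\by}$. Hence $\G=\KL(\cdot\|\Pi)+\mathrm{const}$ and $\Gamma_{\by}=\KL(\cdot\|\Pi_{\by})+c(\by)$. Every $R_{\rho,y}$ has variance at most $d/(8L)$, so Lemma~\ref{lem:iid} gives $0\le c(\by)\le\Gamma_{\by}(Q_{\by})\le d/4$. By the chain rule and data processing,
\begin{align*}
\KL(P\|\Pi)&=\KL(P*\gamma_\eta\|\Pi*\gamma_\eta)+\E\,\KL(P_{\bY}\|\Pi_{\bY}),\\
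\KL(P'\|\Pi)&\le\KL(P*\gamma_\eta\|\Pi*\gamma_\eta)+\E\,\KL(P'_{\bY}\|\Pi_{\bY}).
\end{align*}
Therefore $\Gamma(P)<\infty$ and
\begin{equation}\label{eq:diff}
\G(P')-\G(P)\le\E\,\Gamma_{\bY}(P'_{\bY})-\Gamma(P).
\end{equation}

Fix $\by$, and couple $\bX\sim P_{\by}$ optimally with $\bZ\sim Q_{\by}$. We have $\Delta(\rho_{\bX},\rho_{\bZ})\le L|\bX-\bZ|/\sqrt N$. Lemmas~\ref{lem:lsi}(a) and~\ref{lem:iid} give
\begin{equation}\label{eq:field}
N\,\E_{P_{\by}}\Delta(\rho_{\bx},m_{\by})^2\le2L^2W_2^2(P_{\by},Q_{\by})+\frac{Ld}2\le\frac L2\big(\Gamma_{\by}(P_{\by})+d\big).
\end{equation}
Averaging over $\by$ proves the second claim.

Given $(\bx,\by)$, the new configuration has law $Q'=\bigotimes_iR_{\rho_{\bx},y^i}$. Let $m'$ be the average of its marginals, and let $D=\Delta(\rho_{\bx},m_{\by})$. Lemma~\ref{lem:lsi}(b) gives $\KL(Q'\|Q_{\by})\le ND^2/(16L)$ and $W_1(m',m_{\by})\le D/(8L)$. The map $\rho\mapsto B(\rho,m_{\by})-B(\rho,m')$ is affine. Hence, by Lemmas~\ref{lem:coco} and~\ref{lem:iid},
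\[
\E_{Q'}B(\rho_{\bX'},m_{\by})=\E_{Q'}B(\rho_{\bX'},m')+B(m',m_{\by})\le\frac d{4N}+\frac{D^2}{128L}.
\]
Thus $\Gamma_{\by}(Q')\le9ND^2/(128L)+d/4$. The law $P'_{\by}$ is the mixture of the $Q'$ over $\bx\sim P_{\by}$, and $\Gamma_{\by}$ is convex. With \eqref{eq:field} we obtain
\[
\Gamma_{\by}(P'_{\by})\le\tfrac9{256}\big(\Gamma_{\by}(P_{\by})+d\big)+\tfrac14d\le\tfrac12\Gamma_{\by}(P_{\by})+\tfrac12d .
\]
Substituting in \eqref{eq:diff} proves the first claim.
\end{proof}

\begin{lemma}[The conditional gap controls the full gap]\label{lem:coer}
If $N\ge24\kappa$, then
\[
\G(P)\le40\kappa\Gamma(P)+18\kappa d,\qquad
N\,\E\,\KL(\rho_*\|\pi_{\rho_{\bX}})\le44\kappa\big(\Gamma(P)+d\big).
\]
\end{lemma}
\begin{proof}
Write $\G=\G(P)$ and $\Gamma=\Gamma(P)$.

\emph{Step 1: moments.} Let $x_*$ be the mean of $\rho_*$, and put $s^2=\frac d\alpha+\frac1N\sum_i\E|X^i-x_*|^2$. By \eqref{eq:G}, $\sum_i\KL(\Law(X^i)\|\rho_*)\le\G$. Lemma~\ref{lem:lsi}(a) then gives $s^2\le(3d+4\G/N)/\alpha$, so
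\begin{equation}\label{eq:s}
Ls^2\le3\kappa d+\G/6 .
\end{equation}
The averages over $i$ of $\E|Y^i-x_*|^2$ and of $\E W_1^2(\delta_{X^i},\rho_*)$ are both at most $s^2$.

Let $m^i$ be the measure of Lemma~\ref{lem:fix} for the vector $\bY$ with $Y^i$ replaced by $x_*$. It depends only on $\bY^{-i}=(Y^j)_{j\ne i}$. That lemma gives $D_i:=\Delta(m^i,m_{\bY})\le2L|Y^i-x_*|/N$. Consequently,
\begin{equation}\label{eq:Di}
\sum_i\E D_i^2\le\frac{4L^2s^2}N,\qquad \sum_i\E\big[D_i\,W_1(\delta_{X^i},\rho_*)\big]\le2Ls^2 .
\end{equation}
Set $\nu_i=\Law(X^i\mid\bX^{<i},\bY^{-i})$ and $A=\sum_i\E\,\KL(\nu_i\|\pi_{m^i})$. By convexity and the chain rule,
\[
\E\,\KL(\nu_i\|\rho_*)\le\E\,\KL(\Law(X^i|\bX^{-i})\|\rho_*)\le\G.
\]
Also $\Delta(m^i,\rho_*)$ is square integrable by Lemma~\ref{lem:fix}. Lemma~\ref{lem:lsi}(b) therefore shows that $A$ and all terms below are finite.

\emph{Step 2: upper bound on $A$.} Conditionally on $(\bX^{<i},\bY^{-i})$, the measure $m^i$ is fixed and $Y^i-X^i\sim\gamma_\eta$ is independent of $X^i$. Apply \eqref{eq:one} conditionally, and then Lemma~\ref{lem:lsi}(b):
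\begin{align*}
\E\,\KL(\nu_i\|\pi_{m^i})&\le10\kappa\,\E\,\KL\big(\Law(X^i|\bX^{<i},\bY)\,\|\,R_{m^i,Y^i}\big)\\
&\le20\kappa\,\E\,\KL\big(\Law(X^i|\bX^{<i},\bY)\,\|\,R_{m_{\bY},Y^i}\big)+\frac{10\kappa}{8L}\,\E D_i^2 .
\end{align*}
Sum over $i$ using the chain rule, \eqref{eq:Di} and $5\kappa\le N$. This gives
\begin{equation}\label{eq:Aup}
A\le20\kappa\,\E\,\KL(P_{\bY}\|Q_{\bY})+Ls^2 .
\end{equation}

\emph{Step 3: lower bound on $A$.} Since $\log(\rho_*/\pi_{m^i})=V_{m^i}-V_{\rho_*}+\mathrm{const}$,
\[
\KL(\nu_i\|\pi_{m^i})=\KL(\nu_i\|\rho_*)+\langle V_{m^i}-V_{\rho_*},\nu_i-\rho_*\rangle+\KL(\rho_*\|\pi_{m^i}).
\]
For the first terms, dropping $\bY^{-i}$ from the conditioning gives $\sum_i\E\,\KL(\nu_i\|\rho_*)\ge\KL(P\|\rho_*^{\otimes N})$. In the expectation of the second term we may replace $\nu_i$ by $\delta_{X^i}$, because $m^i$ is a function of $\bY^{-i}$. Replacing $m^i$ by $m_{\bY}$ then costs at most $2Ls^2$ in total, by \eqref{eq:Di}. The resulting sum is $N$ times the expectation of
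\[
\langle V_{m_{\bY}}-V_{\rho_*},\rho_{\bX}-\rho_*\rangle=B(\rho_{\bX},\rho_*)-B(\rho_{\bX},m_{\bY})+B(\rho_*,m_{\bY}).
\]
Dropping the last term and using \eqref{eq:G},
\[
A\ge\G-N\,\E B(\rho_{\bX},m_{\bY})-2Ls^2+\sum_i\E\,\KL(\rho_*\|\pi_{m^i}).
\]

\emph{Step 4: conclusion.} Combine this with \eqref{eq:Aup} and \eqref{eq:s} to get
\[
\frac12\G+\sum_i\E\,\KL(\rho_*\|\pi_{m^i})\le20\kappa\Gamma+9\kappa d .
\]
This proves the first claim, and \eqref{eq:s} now gives $Ls^2\le6\kappa d+7\kappa\Gamma$. By Lemma~\ref{lem:lsi}(b),
\[
\KL(\rho_*\|\pi_{\rho_{\bX}})\le2\KL(\rho_*\|\pi_{m^i})+\frac2\alpha\big(\Delta(\rho_{\bX},m_{\bY})^2+D_i^2\big).
\]
Sum over $i$ and use Lemma~\ref{lem:descent} and \eqref{eq:Di}:
\[
N\,\E\,\KL(\rho_*\|\pi_{\rho_{\bX}})\le40\kappa\Gamma+18\kappa d+\kappa(\Gamma+d)+\tfrac13Ls^2\le44\kappa(\Gamma+d).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:npa}}
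Write $\G_k=\G(P_k)$, $\Gamma_k=\Gamma(P_k)$, $\nu_0=\gamma_{1/L}$ and $g_0=|\nabla V_{\delta_0}(0)|$. Since $\nabla\log(\nu_0/\pi_\rho)(x)=\nabla V_\rho(x)-Lx$, Assumptions~\ref{a:sm} and~\ref{a:lsi} give
\begin{equation}\label{eq:init}
\KL(\nu_0\|\pi_\rho)\le\frac1{2\alpha}\Big(g_0+LW_1(\rho,\delta_0)+2\sqrt{Ld}\Big)^2 .
\end{equation}
By convexity of $F$ and \eqref{eq:init}, $\mathcal E(\nu_0)-\mathcal E(\rho_*)\le\KL(\nu_0\|\pi_{\nu_0})\le9\kappa dH$. Lemma~\ref{lem:iid} then yields
\[
\G_0=N\big(\mathcal E(\nu_0)-\mathcal E(\rho_*)\big)+N\,\E B(\rho_{\bx_0},\nu_0)\le9N\kappa dH+2d\le10N\kappa dH .
\]
Lemmas~\ref{lem:descent} and~\ref{lem:coer} give $\G_{k+1}\le(1-\frac1{80\kappa})\G_k+\frac{58}{80}d$. Iterating proves the bound in (i), and $\G_k\le59\kappa d$ for $k\ge K_N$. The particles are exchangeable, so $\KL(\Law(x_k^i)\|\rho_*)\le\G_k/N$. Pinsker's inequality completes (i).

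For (ii), sum the descent inequality over $K_N\le k<2K_N$. Since $\G\ge0$ and $K_N\ge118\kappa$,
\[
\frac1{K_N}\sum_{k=K_N}^{2K_N-1}\Gamma_k\le\frac{118\kappa d}{K_N}+d\le2d .
\]
Averaging the second bound of Lemma~\ref{lem:coer} over these $k$ proves (ii).\qed

\medskip
We record a moment bound for later use. The laws $\Law(x_k^i)$ and $\nu_0$ both have relative entropy $O(\kappa dH)$ with respect to $\rho_*$. Lemma~\ref{lem:lsi}(a) and \eqref{eq:init} therefore give, for every $k$,
\begin{equation}\label{eq:mom}
\E|x_k^i|^2\lesssim\kappa dH/\alpha,\qquad \E\,\KL(\nu_0\|\pi_{\rho_{\bx_k}})\lesssim\kappa^3dH .
\end{equation}

\section{Analysis of the lazy algorithm}

\subsection{Proof of Theorem~\ref{thm:lazy}}
For the analysis, generate all the independent measures $\rho^0,\dots,\rho^J$ in advance. Then $U$ is independent of these measures, of $X,X'$, and of every $S_\ell$.

\emph{Cost.} Level $\ell$ uses $O(\kappa\Lambda N_\ell)$ queries. For $\ell\ge2$ it is run only if $|S_{\ell-1}-U|\le t_{\ell-1}$, which has probability at most $t_{\ell-1}$. The expected cost is therefore of order at most
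\[
\kappa\Lambda\Big(N_0+\sum_{\ell=1}^Jt_{\ell-1}N_\ell\Big)\lesssim\frac{\kappa^2d\Lambda J^2}\epsilon .
\]
The maximal cost is $O(\kappa\Lambda N_J)=O(\kappa^2d\Lambda J/\epsilon^2)$. Both claims follow from $J\lesssim\Lambda$.

\emph{The candidates.} Write $\pi_\ell=\pi_{\rho^\ell}$ and $\mathsf h_\ell^2=\int(\sqrt{\rho_*}-\sqrt{\pi_\ell})^2\le\KL(\rho_*\|\pi_\ell)$. Theorem~\ref{thm:npa}(ii) gives
\begin{equation}\label{eq:hell}
\E\,\mathsf h_\ell^2\le\epsilon t_\ell/J .
\end{equation}
By Lemma~\ref{lem:lsi}(c) and data processing, each step in line 3 divides the relative entropy to $\pi_0$ by at least $1+1/(9\kappa)$. By \eqref{eq:mom}, its expectation at the end is at most $\epsilon^2$ when $C_0$ is large. At a cost of $2\epsilon$ in TV, we may thus assume that, given $\rho^0$, the points $X,X'$ are independent with law $\pi_0$.

\emph{An ideal choice.} Let $w=\rho_*/\pi_0$ and $S_*=\log w(X)-\log w(X')$. Consider the rule that returns $X$ if $U\le S_*$ and $X'$ otherwise. With $\psi(s)=\max(-1,\min(1,s))$, it returns $X$ with probability $(1+\psi(S_*))/2$. Since $\psi$ is odd, its output density relative to $\pi_0$, given $\rho^0$, is
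\[
\tilde w(x)=1+\int\psi\Big(\log\frac{w(x)}{w(x')}\Big)\pi_0(dx'),
\quad\text{whereas}\quad
w(x)=1+\int\big(w(x)-w(x')\big)\pi_0(dx').
\]
For all $a,b>0$,
\[
|a-b-\psi(\log(a/b))|\lesssim(\sqrt a-1)^2+(\sqrt b-1)^2 .
\]
Indeed, if $a,b\in[2/3,3/2]$, then $|\log(a/b)|<1$ and this follows from Taylor's formula. Otherwise the right side is at least $c(1+a+b)$, while the left side is at most $1+a+b$. Hence $\int|\tilde w-w|\,d\pi_0\lesssim\mathsf h_0^2$. By \eqref{eq:hell}, the ideal rule has TV error $O(\epsilon)$.

\emph{Comparison with the ideal choice.} Let $\Omega$ be the event that $w(X)\ge1/4$ and $w(X')\ge1/4$. Since $\pi_0(w<1/4)\le4\mathsf h_0^2$, we have $\mathbb P(\Omega^c)\le8\epsilon$. The quantity $S_\ell$ is a Riemann sum for $(V_{\rho^0}-V_{\rho^\ell})(X)-(V_{\rho^0}-V_{\rho^\ell})(X')$, with an integrand that is $2L|X-X'|^2$-Lipschitz on $[0,1]$. Thus
\[
e_\ell:=S_\ell-S_*=\log\frac{\pi_\ell}{\rho_*}(X)-\log\frac{\pi_\ell}{\rho_*}(X')+r_\ell,\qquad
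\E|r_\ell|\le\frac{L\,\E|X-X'|^2}{N_\ell}\le\frac{2\kappa d}{N_\ell}.
\]
We have $\min(1,\log^2a)\lesssim(\sqrt a-1)^2$ and $\min(1,r_\ell^2)\le|r_\ell|$. Moreover, $\pi_0\le4\rho_*$ on $\{w\ge1/4\}$, and $\rho^\ell$ is independent of $(\rho^0,X,X')$. It follows that
\[
\E\big[\mathbf 1_\Omega\min(1,e_\ell^2)\big]\lesssim\E\,\mathsf h_\ell^2+\E|r_\ell|\lesssim\epsilon t_\ell/J .
\]
Suppose the algorithm stops at level $\ell$ and disagrees with the ideal rule. Then $U$ lies between $S_\ell$ and $S_*$. Given all other variables, this has probability at most $\min(1,|e_\ell|)$. If $\ell<J$, stopping also forces $|e_\ell|>t_\ell$. The probability of a disagreement on $\Omega$ is therefore at most
\[
t_J+\sum_{\ell=1}^J\E\big[\mathbf 1_\Omega\min(1,|e_\ell|)\mathbf 1_{\{|e_\ell|>t_\ell\}}\big]
\le\epsilon+\sum_{\ell=1}^J\frac{\E[\mathbf 1_\Omega\min(1,e_\ell^2)]}{t_\ell}\lesssim\epsilon .
\]
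Adding the errors proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:grad}}
The next lemma collects what we need from \cite{CCLZ,OAI}. We claim no novelty for it.

\begin{lemma}\label{lem:sampler}
Let $W\in C^2(\R^d)$ satisfy $\frac45I\preceq\nabla^2W\preceq I$ and $|\nabla W(0)|^2\le4d/5$, and let $\delta\le1/4$. One can sample $\pi\propto e^{-W}$ to TV error $\delta$ using either
\begin{enumerate}
\item[(a)] $O\big((d+\log(d/\delta))^{1/5}\log^{13/2}(d/\delta)\big)$ evaluations of $\nabla W$ in expectation, or
\item[(b)] at most $C_\beta(d/\delta)^\beta$ evaluations on every run, for any fixed $\beta\in(0,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is \cite[Theorem 1.1]{CCLZ} with condition number $5/4$.

For (b) we use the following case of the noisy near-quadratic sampling theorem in \cite[Section 2]{OAI}. Fix $b\in(0,1)$ and an integer $q\ge2$. In every sufficiently large dimension $n$, there is a procedure with gradient access to any $f\in C^2(\R^n)$ satisfying $\|\nabla^2f\|_{\mathsf{op}}\le n^{-b}$. It makes at most $n^b\,\mathrm{polylog}(n)$ queries, and its output is within
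\[
n^{-bq}\big(\sqrt n+|\nabla f(0)|\big)\,\mathrm{polylog}(n)
\]
in TV of $\nu_f*\gamma_1$, where $\nu_f\propto e^{-|z|^2/2-f(z)}$. The constants and the dimension threshold depend only on $b,q$.

We follow the noise-halving argument of that paper and keep track of the accuracy. Take $b=\beta/3$ and $q=\lceil4/b\rceil$. Append standard Gaussian coordinates to $\pi$ until its dimension is $n=\max(n_\beta,\lceil d/\delta\rceil)$, with $n_\beta$ large. Let $X\sim\pi$, let $Y,Y'$ be conditionally independent with law $\mathcal N(X,hI)$, and let $M_h(y,\cdot)$ be the law of $Y'$ given $Y=y$. For $h\le n^{-b}$, the cited procedure with $f=W(y+\sqrt h\,\cdot)$ approximates $M_h(y,\cdot)$ after an affine change of variables.

Consider first the exact kernels. Start from $\gamma_1*\gamma_h$ with $h=n^{-b}$; the LSI gives $\KL(\gamma_1\|\pi)\lesssim n$. By Lemma~\ref{lem:lsi}(c), $O(n^b\log n)$ steps of $M_h$ reduce the relative entropy to $\pi*\gamma_h$ below $n^{-4}$. The move $y\mapsto(y+y')/2$ with $y'\sim M_h(y,\cdot)$ sends $\pi*\gamma_h$ to $\pi*\gamma_{h/2}$. Make $O(\log n)$ such moves, halving $h$ each time, until $h\le n^{-5}$. Convexity of relative entropy and smoothness of $W$ give $\KL(\pi*\gamma_h\|\pi)\le hn/2$. The final law is thus within $O(n^{-2})$ of $\pi$ in TV.

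Each intermediate law has relative entropy $O(n)$ with respect to some $\pi*\gamma_h$ with $h\le1$, and these measures satisfy $\mathrm{LSI}(4/9)$. Lemma~\ref{lem:lsi}(a) gives $\E|\nabla W(y)|\lesssim\sqrt n$ at each step. Replacing the exact kernels by the procedure therefore adds TV error at most $n^{b-7/2}\mathrm{polylog}(n)$. The total error is at most $1/n\le\delta$, and the cost is $n^{2b}\mathrm{polylog}(n)$.
\end{proof}

Let $T\lesssim\kappa^2d\Lambda^2/\epsilon^2$ bound the number of proximal queries of either algorithm. In the exact algorithm, with all levels generated, every query $(\rho,y)$ satisfies $\E|\nabla V_\rho(y)|^2\lesssim L\kappa^4dH$. For N-PA this follows from Assumption~\ref{a:sm} and \eqref{eq:mom}. For the chains in line 3, we also use that their relative entropy to $\pi_0$ does not increase. Their laws thus stay within $W_2$ distance $2\sqrt{2\KL(\nu_0\|\pi_0)/\alpha}$ of $\nu_0$.

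To answer a query, run $O(\Lambda)$ steps of gradient descent from $y$, with stepsize $1/(10L)$, on the potential of $R_{\rho,y}$. Each step divides the gradient norm by at least $5$. If the final norm exceeds $\sqrt{Ld}$, return $y$. Otherwise recenter at the final point, rescale by $\sqrt{10L}$, and apply Lemma~\ref{lem:sampler} with $\delta=\epsilon/(2T)$.

By Markov's inequality and a union bound, the first case occurs anywhere in the exact algorithm with probability at most $\epsilon/2$. Coupling query by query, the two algorithms agree with probability at least $1-\epsilon$. The bound on the probability of reaching a level used only the independence of $U$, so it still holds. The stated costs follow after decreasing $\beta$ by a constant factor.\qed

\section{Proof of Theorem~\ref{thm:lower}}

Put $r=2\lceil5\log(d/\epsilon)\rceil$ and $M=\lfloor d/(r+1)\rfloor$. For small $\epsilon_0$, the integer $r$ is large and $r+1\le d$, so $M\asymp d/r$. Split $x\in\R^d$ into $M$ blocks $(z_b,w_b)\in\R\times\R^r$ and some leftover coordinates.

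\paragraph{The instances.}
Fix a smooth even function $\chi:\R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $[-1,1]$. Let
\[
\phi(w)=c_0r^{-3}\prod_{j=1}^r\chi(rw_j),\qquad\lambda=\int\phi\,d\gamma_1 .
\]
Then $\phi$, $|\nabla\phi|$ and $\|\nabla^2\phi\|_{\mathsf{op}}$ are $O(c_0)$. Since $(1-0.8/r)^r\ge1/5$, we have $c_0r^{-3}/5\le\lambda\le c_0r^{-3}$. For each block, choose a table of signs $\sigma_b:\{\pm1\}^r\to\{\pm1\}$ and set $u_b(w)=\sigma_b(\operatorname{sign}w)\phi(w)$. This function is smooth because $\phi$ vanishes near the coordinate hyperplanes. Define
\[
V^\sigma(x)=\frac{|x|^2}2-\sum_{b=1}^M\log\big(1+u_b(w_b)\sin z_b\big),\qquad
F(\rho)=\langle V^\sigma,\rho\rangle+\frac12\sum_{b=1}^M\big(\langle z_b,\rho\rangle_+\big)^2 .
\]
Fix $c_0$ so small that $|u_b|\le1/2$ and $\frac12I\preceq\nabla^2V^\sigma\preceq\frac32I$. The functional $F$ is convex, and $V_\rho=V^\sigma+\sum_b\theta_b(\rho)z_b$ with $\theta_b(\rho)=\langle z_b,\rho\rangle_+$. The vector $\theta(\rho)$ is $1$-Lipschitz in $W_1$, and $\nabla V_{\delta_0}(0)=0$. So the assumptions hold with $L=3/2$, $\alpha=1/2$ and $H=1$.

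\paragraph{Their minimizers.}
Under $\pi_\rho$ the blocks are independent. We drop the index $b$. Let $\bar\sigma$ be the average entry of the table, so that $\bar u:=\int u\,d\gamma_1=\lambda\bar\sigma$. The coordinate $z$ has density proportional to $e^{-(z+\theta)^2/2}(1+\bar u\sin z)$. With $v=e^{-1/2}\bar u$, its mean is
\[
-\theta+\frac{v\cos\theta}{1-v\sin\theta}.
\]
The equation $\rho_*=\pi_{\rho_*}$ requires $\theta$ to equal the positive part of this mean. If $v\le0$, then $\theta=0$ is a solution. If $v>0$, the equation $2\theta=v\cos\theta/(1-v\sin\theta)$ has a solution in $(0,v)$, and it satisfies $\theta=v/2+O(v^2)$. This identifies the unique minimizer. Taylor expansion in $(\theta,\bar u)$ gives
\begin{equation}\label{eq:kink}
\rho_*(z_b>0)=\frac12+c_1\bar u_b-c_2(\bar u_b)_++O(\bar u_b^2),
\end{equation}
where $c_1$ is universal and $c_2=(8\pi e)^{-1/2}$.

\paragraph{Two priors.}
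For a universal constant $C_1\ge1$ chosen below, set
\[
a=\frac{C_1\epsilon\sqrt r}{\lambda\sqrt M},\qquad n=\Big\lfloor\frac1{a^2r^3}\Big\rfloor .
\]
We have $1/(a^2r^3)\asymp d/(\epsilon^2r^{11})$. For small $\epsilon_0$ it follows that $1\le n\le d/\epsilon^2$ and $ar^{3/2}\le1$.

Independently for each block, draw $j\sim\mathrm{Bin}(r,1/2)$, conditioned to be even under prior $0$ and odd under prior $1$. Put $p=a(j-r/2)$, and fill the table with independent signs of mean $p$. For any function $f$,
\[
\E_0f(j)-\E_1f(j)=2^{1-r}\sum_{j=0}^r(-1)^j\binom rjf(j).
\]
This is an $r$-th finite difference, so the moments of $p$ of order below $r$ agree under the two priors. The second difference of $(j-r/2)_+$ is a unit point mass, which gives
\begin{equation}\label{eq:gap}
|\E_0p_+-\E_1p_+|=a\,2^{1-r}\binom{r-2}{r/2-1}\ge\frac a{4\sqrt r}.
\end{equation}

\paragraph{The averaged targets are far apart.}
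Let $\bar\rho_i$ be the average of $\rho_*$ under prior $i$. Under $\bar\rho_i$, the events $\{z_b>0\}$ are independent with a common probability $q_i\in[1/4,3/4]$. Given $p$, the variable $\bar\sigma$ has mean $p$ and variance at most $2^{-r}$. By \eqref{eq:kink} and \eqref{eq:gap},
\[
|q_0-q_1|\ge c_2\lambda\Big(\frac a{4\sqrt r}-2^{1-r/2}\Big)-C\lambda^2\big(a^2r^2+2^{-r}\big)
\ge\frac{c_2\lambda a}{8\sqrt r}=\frac{c_2C_1\epsilon}{8\sqrt M}.
\]
The second inequality holds for small $\epsilon_0$ because $2^{-r/2}\le(\epsilon/d)^3$, $a/\sqrt r\ge\epsilon/\sqrt d$ and $\lambda ar^{5/2}\le r^{-2}$.

For $q_0,q_1\in[1/4,3/4]$,
\[
\|\mathrm{Bin}(M,q_0)-\mathrm{Bin}(M,q_1)\|_{\TV}\ge c\min\big(1,\sqrt M|q_0-q_1|\big).
\]
To see this, take $k=\lfloor(M-1)q_0\rfloor$. The derivative in $q$ of $\mathbb P(\mathrm{Bin}(M,q)>k)$ is $M\,\mathbb P(\mathrm{Bin}(M-1,q)=k)$. It is nonnegative, and by Stirling's formula it is at least $c\sqrt M$ when $q\in[1/4,3/4]$ and $|q-q_0|\le M^{-1/2}$. Choosing $C_1$ large and then $\epsilon_0$ small, we obtain
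\begin{equation}\label{eq:far}
\|\bar\rho_0-\bar\rho_1\|_{\TV}\ge4\epsilon .
\end{equation}

\paragraph{The averaged outputs are close.}
Consider an algorithm that makes at most $n$ queries. The map $\theta(\cdot)$ does not depend on the tables, so a value or gradient query reads at most one entry of each table. The law requested by a proximal query, with any stepsize, factorizes over blocks. In each block it is a known Gaussian reweighted by $1+u_b(w_b)\sin z_b\in[1/2,3/2]$. Rejection sampling reads one entry per trial and succeeds with probability at least $1/3$. Stopping it after $r$ trials changes the output law of the algorithm by at most $nM(2/3)^r\le\epsilon^2$.

The modified algorithm reads at most $nr$ entries of each table. Given the biases, each newly read entry is a fresh sign of mean $p$, whichever location is chosen. The output is therefore a randomized function, the same under both priors, of $M$ independent strings $s\in\{\pm1\}^{nr}$.

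Given $p$, one string has density $\prod_l(1+ps_l)=\sum_kp^k\mathsf e_k(s)$ relative to the uniform law. Here $\mathsf e_k$ is the elementary symmetric polynomial, and $\|\mathsf e_k\|_{L^2}^2=\binom{nr}k\le(nr)^k$. The terms with $k<r$ cancel between the two priors, and $|p|\sqrt{nr}\le1/2$. The two laws of a string are thus within TV distance $\sum_{k\ge r}2^{-k}=2^{1-r}$. Hence the averaged output laws of the original algorithm differ by at most $M2^{1-r}+2\epsilon^2\le\epsilon$.

\paragraph{Conclusion.}
If the algorithm had error at most $\epsilon$ on every instance, the triangle inequality would give $\|\bar\rho_0-\bar\rho_1\|_{\TV}\le3\epsilon$. This contradicts \eqref{eq:far}. So more than $n$ queries are necessary, which proves the first bound.

Now suppose that an algorithm has error at most $\epsilon$ and expected cost at most $T$ on every instance. Abort it when it would exceed $T/\epsilon$ queries. By Markov's inequality, its error is then at most $2\epsilon$. After halving $\epsilon_0$, the first bound applies with accuracy $2\epsilon$ and gives $T/\epsilon\gtrsim d/(\epsilon^2\log^{11}(d/\epsilon))$. This proves the second bound.\qed

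\end{document}
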